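# Graph Homomorphism Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the degree that a polynomial needs in order to read a graph invariant off a vector of homomorphism numbers. The bounded universality theorem of NT and Maehara states that degree $N$ suffices on graphs with at most $N$ vertices, whatever the pattern family. We prove that for the family of all paths the necessary and sufficient degree is $N^{\Theta(N)}$, even if only the sign of the output has to be correct. The lower bound comes from $N^{\Omega(N)}$ cospectral graphs whose infinite vectors of walk counts are distinct points of one straight line. We then prove a dichotomy for minor-closed families of connected patterns that miss some star: the degree is polynomial if the family is finite and at least exponential otherwise. For trees, caterpillars, and connected graphs of bounded treewidth or pathwidth, we show that the degree is exactly $N$.

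## 1 Introduction

### 1.1 Background

Many graph classifiers work in two stages. An embedding first turns a graph into a vector, and a readout then turns the vector into a prediction. The expressive power of such a model is usually measured by the pairs of graphs that the embedding separates. This measure ignores how much work is left for the readout.

Graph homomorphism convolution (NT & Maehara, 2020) is a natural setting in which to measure that work. For a family $\mathcal F$ of patterns, a graph $G$ is embedded as $\hom(\mathcal F,G)=[\hom(F,G):F\in\mathcal F]$, where $\hom(F,G)$ counts the homomorphisms from $F$ to $G$. A function is *$\mathcal F$-invariant* if it depends only on this vector.

**Problem 1 (Readout Problem).** Given $\mathcal F$, a size bound $N$, and an $\mathcal F$-invariant function $f$, find a polynomial $h$ with $h(\hom(\mathcal F,G))\approx f(G)$ whenever $|V(G)|\le N$.

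Theorem 7 of NT and Maehara states that Problem 1 always has a solution of degree $N$. Their Stone–Weierstrass argument shows that a solution exists, but it does not bound the degree. Some correction is needed, since reading the parity of the number of edges from the single-edge pattern takes degree $\binom N2$. One might still expect a polynomial bound for every fixed family, or degree $N$ for the standard infinite families.

**Question 2.** For a fixed family $\mathcal F$, how fast must the degree of the readout grow with $N$?

### 1.2 Degree as the Cost of Universality

Both expectations fail for paths, whose homomorphism numbers are the features of the random walk kernel. Our results are the following; Table 1 collects them.

- For paths, the degree is $N^{\Theta(N)}$. The lower bound survives the addition of all cycles, all stars, and any fixed finite set of patterns (Section 2).
- Every infinite minor-closed family of connected patterns that misses a star needs degree $2^{\Omega(N)}$. This is tight on inputs of bounded maximum degree. A finite family needs degree $\Theta(N^k)$, where $k$ is the order of its largest pattern (Sections 3.1–3.4).
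- Degree $N$ is correct, and cannot be lowered, for families in which any two patterns can be joined by a caterpillar (Section 3.5).

**Table 1.** Readout degree on graphs with at most $N$ vertices. All patterns are connected.

| $\mathcal F$ | Degree |
|---|---|
| stars; caterpillars; trees; treewidth $\le k$; pathwidth $\le k$; planar; all | $N$ |
| cycles | at most $N$ |
| finite, with largest pattern of order $k$ | $\Theta(N^k)$ |
| infinite, minor-closed, missing a star | between $2^{\Omega(N)}$ and $N^{O(N)}$ |
| paths | $N^{\Theta(N)}$ |

The two large lower bounds share one idea. We store a long product of orthogonal matrices in a graph, in such a way that the patterns see one entry of the product and nothing else.

### 1.3 Related Works

#### 1.3.1 Homomorphism Embeddings

Walk counts entered graph learning through the random walk kernel (Gärtner et al., 2003). The pairs of graphs separated by paths, trees, and patterns of bounded width are characterized by Dvořák (2010), Dell et al. (2018), and Grohe et al. (2022). Section 3.5 uses the gluing technique of these works. Universality on graph limits has been developed further by Herbst and Jegelka (2025) and Yao et al. (2026).

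Recent quantitative results concern other parameters, such as the size of a distinguishing pattern (Lichter & Vinall-Smeeth, 2026) or the degree of a separating polynomial in the adjacency entries (Grochow & Urisman, 2026). Closest to Question 2 is the result of Chen et al. (2022) that two homomorphism numbers identify a graph once its order $N$ is known. By counting dimensions, their two patterns need a readout of degree $2^{\Omega(N^2)}$. Those patterns change with $N$, however, and each fixed pair has polynomial degree by Lemma 3 below. We know of no earlier superpolynomial lower bound for a fixed family.

#### 1.3.2 Cospectral Graphs and Circuits

Our constructions combine several classical tools. Exchanging cospectrally rooted graphs is due to Schwenk (1973); see also Godsil and McKay (1978). Storing a product of orthogonal matrices in a block tridiagonal matrix is the clock construction of Feynman (1986). Janzing and Wocjan (2006) used clocks to express quantum amplitudes as differences of walk counts. Lemma 7 is a known fact on orthogonal designs (Geramita & Seberry, 1979), and bounding a degree by counting sign changes goes back to Minsky and Papert (1969). The new step is to place the homomorphism numbers of an entire infinite family on one curve of bounded degree.

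## 2 Patterns without Branching

This section determines the degree for the family $\mathcal P$ of all paths, including the single vertex.

### 2.1 Definition

Graphs are finite and simple unless stated otherwise. Let $\mathcal G_N$ be the set of isomorphism classes of graphs with at most $N$ vertices, including the graph with no vertices. Patterns have at least one vertex. We write $A_G$ for the adjacency matrix, $\mathbf 1$ for the all-ones vector, and $J$ for the all-ones matrix. The path with $\ell$ edges has homomorphism number $w_\ell(G)=\mathbf 1^\top A_G^\ell\mathbf 1$.

A *readout* is a real polynomial in finitely many of the functions $\hom(F,\cdot)$, $F\in\mathcal F$. We do not limit the number or size of the patterns it uses, or the size of its coefficients.

- The *degree* $\deg(\mathcal F,N)$ is the least $d$ such that every $\mathcal F$-invariant $f:\mathcal G_N\to\mathbb R$ equals a readout of total degree at most $d$.
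- The *sign degree* $\operatorname{sdeg}(\mathcal F,N)$ is the least $d$ such that every $\mathcal F$-invariant $f:\mathcal G_N\to\{\pm1\}$ has a readout $h$ of degree at most $d$ with $fh>0$ on $\mathcal G_N$.

Clearly $\operatorname{sdeg}\le\deg$. We prove upper bounds for $\deg$ and lower bounds for $\operatorname{sdeg}$. The results therefore cover every uniform error below $1$ in Problem 1. A subscript $\Delta$ restricts the inputs to graphs of maximum degree at most $\Delta$.

### 2.2 Homomorphism Numbers as Coordinates

Our upper bounds come from the first lemma below and our lower bounds from the second. Both also hold with the subscript $\Delta$.

**Lemma 3.** Let $g_1,\dots,g_r:\mathcal G_N\to\mathbb Z_{\ge0}$ be linear combinations of the functions $\hom(F,\cdot)$, $F\in\mathcal F$. Suppose that they determine $\hom(\mathcal F,\cdot)$ on $\mathcal G_N$ and that $\sum_i g_i\le d$. Then $\deg(\mathcal F,N)\le d$.

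*Proof.* For each attained value $a$ of $(g_1,\dots,g_r)$, the readout $\prod_i\binom{g_i}{a_i}$ has degree at most $d$. It equals $1$ at $a$, and it vanishes at an attained value $a'$ unless $a'\ge a$ coordinatewise. These readouts form a triangular system, so they span all functions of $(g_1,\dots,g_r)$. ∎

**Lemma 4.** Let $G_1,\dots,G_s\in\mathcal G_N$ have distinct embeddings, and let $t_1<\dots<t_s$. Suppose that for each $F\in\mathcal F$ there is a polynomial $\pi_F$ of degree at most $b$ with $\hom(F,G_i)=\pi_F(t_i)$ for all $i$. Then $\operatorname{sdeg}(\mathcal F,N)\ge(s-1)/b$.

*Proof.* The labels $f(G_i)=(-1)^i$ extend to an $\mathcal F$-invariant function with values $\pm1$. Substituting the $\pi_F$ into a readout of degree $d$ gives a univariate polynomial of degree at most $bd$. If its signs are correct, it is nonzero and has at least $s-1$ roots. ∎

### 2.3 Circuits and Gadgets

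Let $p$ be an odd prime and $T\ge1$. A *circuit* is a sequence $(U_1,\dots,U_T)$ of $4\times4$ integer matrices with $U_\tau^\top U_\tau=pI$. Its *output* $t$ is the $(1,1)$ entry of $U_T\cdots U_1$. The matrices $Q_0=I$ and $Q_\tau=p^{-\tau/2}U_\tau\cdots U_1$ are orthogonal, and

$$U_\tau=\sqrt p\,Q_\tau Q_{\tau-1}^\top,\qquad (Q_T)_{11}=p^{-T/2}t.\tag{1}$$

Once $p$ and $T$ are chosen, we call a quantity *circuit-free* if it is the same for all circuits.

**Lemma 5.** Circuits have at least $p^{T/4}$ different outputs.

*Proof.* We use two classical facts about quaternions with integer coordinates, where the norm is the sum of the four squares (Davidoff et al., 2003, Chapter 2). There are $8(1+p+\dots+p^T)$ such quaternions of norm $p^T$, and each is a product of $T$ such quaternions of norm $p$.

Left multiplication by a quaternion of norm $p$ is an integer matrix $U$ with $U^\top U=pI$. Hence every vector in $\mathbb Z^4$ of squared length $p^T$ is the first column of some $U_T\cdots U_1$. The set of these vectors has at least $p^T$ elements and is invariant under permuting coordinates. So its first coordinate takes at least $p^{T/4}$ values. ∎

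We count walks by length with formal power series in $z$. Suppose that some vertices of $G$ are designated as *hubs*. For hubs $h,h'$, define three series:

- $\Theta_{hh'}$ counts walks of positive length from $h$ to $h'$ with no hub in their interior.
- $a_h$ counts walks, of length zero or more, that start at $h$ and visit no hub afterwards.
- $a_\varnothing$ counts walks that visit no hub.

Cutting a walk at its visits to hubs shows that $\Gamma=(I-\Theta)^{-1}$ counts all walks between hubs, and that

$$\sum_{\ell\ge0}w_\ell(G)z^\ell=a_\varnothing+a^\top\Gamma a.\tag{2}$$

If $G'$ is $G$ with its hubs deleted, the Schur complement formula gives

$$\det(I-zA_G)=\det(I-zA_{G'})\det(I-\Theta).\tag{3}$$

The next example lets us change $a$ without changing $\Theta$.

**Example 6.** A *square* is a rooted $4$-cycle. A *fork* is the complete binary tree with seven vertices, rooted at its center. We *attach* either gadget by identifying its root with a hub; its other vertices are not hubs.

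Let $B$ be the adjacency matrix of the gadget without its root, and let $u$ be the indicator vector of the two neighbors of the root. Both gadgets satisfy
$$B^2u=2u,\qquad u^\top u=\mathbf 1^\top u=2,\qquad u^\top Bu=0.$$
Thus both add the same series to $\Theta_{hh}$, namely
$$\eta:=z^2u^\top(I-zB)^{-1}u=\frac{2z^2}{1-2z^2}.$$
The contribution to $a_h$ is $z\mathbf 1^\top(I-zB)^{-1}u=(2z+z^2\,\mathbf 1^\top Bu)/(1-2z^2)$. Here $\mathbf 1^\top Bu$ is $2$ for the square and $4$ for the fork. So a fork contributes exactly $\eta$ more to $a_h$ than a square does.

### 2.4 Integer Weights as Sign Matrices

To obtain $N^{\Omega(N)}$ outputs we will take both $p$ and $T$ proportional to $N$. We must then represent $\Theta(N)$ integers of size up to $\Theta(\sqrt N)$ with only $O(N)$ vertices. We do so by writing them as inner products of sign vectors.

**Lemma 7** (Geramita & Seberry, 1979)**.** Let $m=2^r$ and let $0\le w\le m$ be an integer. There are $m\times m$ matrices $X,Y$ with entries in $\{0,\pm1\}$ and complementary supports such that $XX^\top=wI$ and $YY^\top=(m-w)I$.

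*Proof.* We build $\{0,\pm1\}$-matrices $X_0,\dots,X_r$ whose supports partition the entries and which satisfy
$$X_iX_i^\top=w_iI,\qquad X_iX_j^\top+X_jX_i^\top=0\quad(i\ne j),$$
where $(w_0,\dots,w_r)=(1,1,2,\dots,2^{r-1})$. For $r=0$ take $X_0=(1)$. To double the order, take
$$X_0\otimes I,\quad X_0\otimes\Omega,\quad X_1\otimes K,\ \dots,\ X_r\otimes K,\qquad 
\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad K=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
The identities persist because $\Omega$ is orthogonal and skew-symmetric, $KK^\top=2I$, and both $K$ and $\Omega K$ are symmetric.

Every $w$ is a subset sum of the $w_i$. Let $X$ be the sum of the corresponding $X_i$, and let $Y$ be the sum of the others. ∎

**Lemma 8.** Let $m\ge2$ be a power of two, $n=m^2$, and $M=60n$. Let $S$ be a symmetric $n\times n$ integer matrix with zero diagonal, at most eight nonzero entries per row, and all entries in $[-m/2,m/2]$. Then some $R\in\{\pm1\}^{n\times M}$ satisfies
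$$RR^\top=MI+8mS.$$

*Proof.* By greedy edge coloring, $S$ is a sum of $15$ matrices of the same kind with at most one nonzero entry per row. It suffices to find, for each summand $S'$, an $n\times4n$ sign matrix with Gram matrix $4nI+8mS'$. We then place these matrices side by side.

Split the indices into $n/2$ pairs so that each nonzero entry of $S'$ belongs to a pair. The entry of a pair takes one of at most $m+1$ values. Divide the pairs into groups, each consisting of at most $m$ pairs with a common value. This needs at most $n/(2m)+m+1\le2m$ groups. Give each group its own row $\kappa$ of a Hadamard matrix of order $2m$.

For a group with value $s$, apply Lemma 7 with $w=m/2+s$. Form the $m\times2m$ sign matrices
$$Z=[\,X+Y\ \mid\ X-Y\,],\qquad Z'=[\,X-Y\ \mid\ X+Y\,].$$
They satisfy $ZZ^\top=Z'Z'^\top=2mI$ and $ZZ'^\top=2XX^\top-2YY^\top=4sI$. Assign the vectors $\kappa\otimes Z_i$ and $\kappa\otimes Z_i'$ to the $i$-th pair of the group, where the subscript selects a row. These vectors have $4n$ coordinates. The two vectors of a pair have inner product $8ms$, and vectors from different pairs are orthogonal. ∎

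### 2.5 Readout Degree: Line Theorem

We can now state the main results.

**Theorem 9 (Line Theorem).** There is $c>0$ such that, for all large $N$, there are at least $N^{cN}$ integers $t$ and connected graphs $G_t\in\mathcal G_N$ with the following properties.

1. All $G_t$ have the same degree sequence and the same spectrum.
2. There are sequences $\mathbf w$ and $\mathbf w'\neq0$ such that $\hom(\mathcal P,G_t)=\mathbf w+t\,\mathbf w'$ for all these $t$.

**Theorem 10.** Both $\deg(\mathcal P,N)$ and $\operatorname{sdeg}(\mathcal P,N)$ are $N^{\Theta(N)}$. The lower bound remains true if we add to $\mathcal P$ any cycles, any stars, and any fixed finite set of patterns.

*Proof of Theorem 9.* Let $n=m^2$ be the largest power of four with $488n+6\le N$. Put $T=n/4-1$. By Bertrand's postulate, choose an odd prime $p$ with $n/8<p\le n/4$. We associate a graph with every circuit.

**The matrix.** Let $S$ be the symmetric $n\times n$ matrix with $4\times4$ blocks indexed by $0,\dots,T$, whose only nonzero blocks are $S_{\tau,\tau-1}=U_\tau$ and $S_{\tau-1,\tau}=U_\tau^\top$. Its entries have absolute value at most $\sqrt p\le m/2$, so Lemma 8 supplies a sign matrix $R$.

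Let $\Lambda$ be the adjacency matrix of the path on $0,\dots,T$, and let $Q=\operatorname{diag}(Q_0,\dots,Q_T)$. By (1), $S=Q(\sqrt p\,\Lambda\otimes I_4)Q^\top$. Therefore

$$RR^\top=Q(C\otimes I_4)Q^\top,\qquad C:=MI+8m\sqrt p\,\Lambda.\tag{4}$$

The matrix $C$ is circuit-free.

**The graph.** Let $H$ be the bipartite graph with two vertices $(i,\pm1)$ for each row $i$ of $R$ and two vertices $(j,\pm1)$ for each column $j$. Join $(i,\epsilon)$ to $(j,\epsilon')$ when $\epsilon\epsilon'=R_{ij}$. Row vertices have degree $M$ and column vertices have degree $n$.

This is the double cover of $K_{n,M}$ defined by the signs $R$. It can be disconnected only if $R$ has rank one. In that case every entry of $RR^\top$ would be $\pm M$, whereas the off-diagonal entries have absolute value at most $4n$. So $H$ is connected.

Let $i_0$ and $i_T$ be the first indices of blocks $0$ and $T$, and put $x=(i_0,1)$ and $y=(i_T,1)$. Declare all vertices of $H$ to be hubs. Attach a fork at $x$, a fork at $y$, and a square at every other hub. The resulting graph $G$ is connected and has $488n+6$ vertices. Its degree sequence is circuit-free.

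**The spectrum.** By Example 6, $\Theta=\eta I+zA_H$. Splitting functions into even and odd parts in $\epsilon$ shows that $A_H$ is similar to
$$A_{K_{n,M}}\oplus\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}.$$
Its spectrum is circuit-free by (4). By (3), so is the spectrum of $G$.

**The walks.** Example 6 also gives $a=\bar a\mathbf 1+\eta(\mathbf 1_x+\mathbf 1_y)$, where the series $\bar a$ is circuit-free. The series $a_\varnothing$ is circuit-free as well, and
$$\Gamma=\sum_{\ell\ge0}z^\ell(1-\eta)^{-\ell-1}A_H^\ell.$$
Since $H$ is biregular, the vectors $A_H^\ell\mathbf 1$ are circuit-free. To evaluate (2), it remains to examine the entries of $A_H^\ell$ indexed by $x$ and $y$.

These entries vanish for odd $\ell$. Walks from $(i,1)$ to $(i',1)$ correspond to walks in $K_{n,M}$ whose signs multiply to $1$, so
$$(A_H^{2k})_{(i,1),(i',1)}=\tfrac12\big((MJ)^k+(RR^\top)^k\big)_{ii'}.$$
By (4), block $(\tau,\tau')$ of $(RR^\top)^k$ is $(C^k)_{\tau\tau'}Q_\tau Q_{\tau'}^\top$. Hence the entries at $(x,x)$ and $(y,y)$ are circuit-free. By (1), the entry at $(y,x)$ is a circuit-free number plus $\frac12(C^k)_{T0}\,p^{-T/2}t$. Substituting in (2), we obtain

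$$\sum_{\ell\ge0} w_\ell(G)z^\ell=W(z)+t\cdot p^{-T/2}\eta^2\sum_{k\ge0}(C^k)_{T0}\,z^{2k}(1-\eta)^{-2k-1}$$

with $W$ circuit-free. The series multiplying $t$ is circuit-free. It is nonzero because $(C^k)_{T0}$ vanishes for $k<T$ and is positive for $k=T$.

Finally, choose one circuit for each output. Lemma 5 gives at least $(n/8)^{(n-4)/16}$ graphs, and $n=\Theta(N)$. ∎

*Proof of Theorem 10.* Cycles and stars have the same homomorphism numbers in all the $G_t$, since these numbers are power sums of the eigenvalues and of the degrees. A fixed finite set of patterns has only $N^{O(1)}$ embedding vectors on $\mathcal G_N$. It is therefore constant on a subset of $N^{\Omega(N)}$ of the $G_t$. Lemma 4 with $b=1$, applied to this subset, proves the lower bound.

For $G,H\in\mathcal G_N$, the Cayley–Hamilton theorem for $A_G\oplus A_H$ gives a monic linear recurrence of order at most $2N$ for $w_\ell(G)-w_\ell(H)$. Thus $w_0,\dots,w_{2N-1}$ determine $\hom(\mathcal P,\cdot)$ on $\mathcal G_N$. Since $w_\ell\le N^{\ell+1}$, Lemma 3 gives $\deg(\mathcal P,N)\le2N^{2N}$. ∎

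**Remark 11.** The obstruction extends to average accuracy and to other readouts. Label the $s\ge N^{cN}$ graphs of Theorem 9 alternately along the line, and split them into consecutive pairs. A readout gets both members of a pair right only if it changes sign between them. So a polynomial of degree $d$ makes at least $\lfloor s/2\rfloor-d$ errors.

A ReLU network with $L$ hidden layers of width $w$ has at most $(w+1)^L$ affine pieces along a line (cf. Telgarsky, 2016). It therefore makes at least $\lfloor s/2\rfloor-(w+1)^L$ errors. At fixed depth, beating chance by a constant requires width $N^{\Omega(N)}$, however many walk counts the network receives.

## 3 Patterns with Branching

A pattern with branch vertices can detect correlations among three or more rows of $R$, and Lemma 8 does not control those. This section gives a second construction, which handles any bounded amount of branching.

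### 3.1 Definition

A graph $F$ is *$b$-branched* if it arises from a multigraph $F_0$, with at most $b$ vertices and at most $b$ edges, by replacing each edge $e$ with a path of length $\ell_e\ge1$. Loops are allowed in $F_0$. In this case

$$\hom(F,G)=\sum_{\varphi:V(F_0)\to V(G)}\ \prod_{e=uv\in E(F_0)}\big(A_G^{\ell_e}\big)_{\varphi(u)\varphi(v)}.\tag{5}$$

A family of connected graphs is *minor-closed* if it contains every connected simple minor of each member. The trees with at most $q$ leaves are an example. The following fact is standard (cf. Kleitman & West, 1991).

**Lemma 12.** For $q\ge3$, a connected graph without a $K_{1,q}$ minor is $q^4$-branched.

*Proof.* The maximum degree is below $q$, and every spanning tree has fewer than $q$ leaves. In particular, fewer than $q$ vertices have degree one.

Vertices of degree at least three at pairwise distance at least three are the centers of disjoint copies of $K_{1,3}$. These copies extend to a spanning tree, which has more leaves than there are copies. So any such set has fewer than $q$ elements. A ball of radius two has at most $q^2$ vertices, so fewer than $q^3$ vertices have degree at least three. Now suppress the vertices of degree two, keeping one if the graph is a cycle. ∎

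### 3.2 Integer Points as Gaussians

We will hide the individual matrices of a circuit by using a point set whose low moments are invariant under rotation.

**Lemma 13.** For every $k$ there are $\sigma>0$ and a finite multiset $\mathcal Y\subset\mathbb Z^4$ such that every polynomial of degree at most $k$ has the same mean on $\mathcal Y$ as under the Gaussian law $\mathcal N(0,\sigma^2I_4)$.

*Proof.* Let $\mu\in\mathbb Z^k$ list the first $k$ moments of a standard Gaussian. Suppose that $\mu$ lies outside the convex hull of $\{(x,\dots,x^k):x\in\mathbb Q\}$. A separating hyperplane then gives a nonconstant polynomial that is nonnegative on $\mathbb Q$ and has nonpositive Gaussian mean, which is impossible.

So $\mu$ is a convex combination of finitely many such points. The weights satisfy a rational system of linear equations and inequalities, so they may be chosen rational. Multiply the corresponding numbers $x$ by a common denominator $\sigma$, repeat them in proportion to their weights, and take the fourth Cartesian power. ∎

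### 3.3 Curve Theorem

**Theorem 14 (Curve Theorem).** For every $b\ge1$ there are $c,\Delta>0$ with the following property. For all large $N$, there are at least $2^{cN}$ integers $t$ and graphs $G_t\in\mathcal G_N$ of maximum degree at most $\Delta$ such that:

1. The vectors $\hom(\mathcal P,G_t)$ are distinct.
2. For each $b$-branched $F$, the number $\hom(F,G_t)$ is a polynomial in $t$ of degree at most $b$.

*Proof.* Take $\mathcal Y$ and $\sigma$ from Lemma 13 with $k=4b$. Put $\nu=|\mathcal Y|$, and choose an integer $D>\sqrt3\max_{y\in\mathcal Y}\|y\|^2$. We use circuits with $p=3$.

**The graph.** For each $\tau=0,\dots,T$, create a *layer* of hubs $(\tau,y)$, $y\in\mathcal Y$. Repeated points give different hubs. For hubs $(\tau-1,y)$ and $(\tau,y')$, add $D+\langle y',U_\tau y\rangle$ *link* vertices, each adjacent to exactly these two hubs. At every hub $(\tau,y)$ with $\tau\in\{0,T\}$, attach $D+y_1$ forks and $D-y_1$ squares. This graph $G$ has $O_b(T)$ vertices and maximum degree $O_b(1)$.

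Give the hub $h=(\tau,y)$ the *position* $\xi_h=Q_\tau^\top y$. Since $Q_\tau$ is orthogonal, the positions in each layer also satisfy the conclusion of Lemma 13. In particular, within a layer,

$$\sum_h\xi_h=0,\qquad\sum_h\xi_h\xi_h^\top=\nu\sigma^2I.\tag{6}$$

Let $v_0$ be the first standard basis vector and $v_T=Q_T^\top v_0$. These are unit vectors with $\langle v_0,v_T\rangle=3^{-T/2}t$. By (1), the numbers of links and of gadgets in the construction are

$$D+\sqrt3\langle\xi_h,\xi_{h'}\rangle\qquad\text{and}\qquad D\pm\langle v_\tau,\xi_h\rangle\quad(\tau\in\{0,T\}).\tag{7}$$

**Walks between hubs.** Consider matrices whose entry at hubs $h,h'$ in layers $\tau,\tau'$ has the form

$$\alpha_\tau\,1[h=h']+\beta_{\tau\tau'}+\gamma_{\tau\tau'}\langle\xi_h,\xi_{h'}\rangle.\tag{8}$$

Regard $\alpha$ as a diagonal matrix. By (6), these matrices multiply by the circuit-free rule
$$(\alpha,\beta,\gamma)(\alpha',\beta',\gamma')=(\alpha\alpha',\ \alpha\beta'+\beta\alpha'+\nu\beta\beta',\ \alpha\gamma'+\gamma\alpha'+\nu\sigma^2\gamma\gamma').$$

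Every hub has $D\nu$ links to each adjacent layer, and each link adds $z^2$ to $\Theta_{hh}$. A hub in layer $0$ or $T$ also has $2D$ gadgets, each adding $\eta$. For hubs in adjacent layers, $\Theta_{hh'}=z^2(D+\sqrt3\langle\xi_h,\xi_{h'}\rangle)$. All other entries vanish.

Thus $\Theta$, and hence $\Gamma=\sum_j\Theta^j$, has the form (8) with circuit-free coefficients. From now on $\gamma$ denotes the third coefficient of $\Gamma$. The lowest term of $\gamma_{0T}$ is $3^{T/2}(\nu\sigma^2)^{T-1}z^{2T}$, so $\gamma_{0T}\ne0$.

**Paths determine the output.** By (6) and (7), the total numbers of links, forks, and squares are circuit-free. Hence so is $a_\varnothing$. By Example 6, $a_h$ is a circuit-free series depending only on the layer $\tau$, plus $\eta\langle v_\tau,\xi_h\rangle$ when $\tau\in\{0,T\}$. Substituting in (2), and using (6) and $\|v_0\|=\|v_T\|=1$, gives
$$\sum_\ell w_\ell(G)z^\ell=W(z)+2\eta^2\gamma_{0T}(\nu\sigma^2)^2\langle v_0,v_T\rangle$$
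with $W$ circuit-free. So different outputs give different path vectors.

**Branched patterns.** Partition $V(G)$ into *cells*: single hubs, single links, and attached gadgets without their roots. The *anchors* of a cell are, respectively, the hub itself, the two neighbors of the link, and the root of the gadget. The *type* of a cell records whether it is a hub, link, fork, or square, together with the layers of its anchors. The *role* of a vertex records the type of its cell and its place in that cell.

A walk from a vertex $g$ to a vertex $g'$ either avoids the hubs and stays in one cell, or has a first and a last hub. In the second case, those hubs are anchors of the cells of $g$ and $g'$. Applying (8) to the part of the walk between them gives

$$(A_G^\ell)_{gg'}=c_0\,1[g,g'\text{ share a cell}]+\sum_{h,h'}\big(c_1\,1[h=h']+c_2+c_3\langle\xi_h,\xi_{h'}\rangle\big).\tag{9}$$

Here $h$ and $h'$ range over the anchors of the two cells. The coefficients are circuit-free. They depend only on $\ell$, the two roles, and the layers of $h$ and $h'$.

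Insert (9) into (5), split the sum according to the roles of the vertices $\varphi(u)$, and expand the product. This writes $\hom(F,G)$ as a circuit-free linear combination of sums over at most $b$ cells of prescribed types. Each summand consists of equality constraints between cells, equality constraints between anchors, and at most $b$ inner products of positions. We simplify each such sum in three steps.

1. Merge cell variables that are constrained to be equal. If their types differ, the sum is zero.
2. The summand now depends on each cell only through its anchors. Replace the sum over a cell by a sum over its anchors, weighted by the number of cells of that type with those anchors. This weight is $1$ for a hub and is given by (7) otherwise.
3. Merge anchor variables that are constrained to be equal. If their layers differ, the sum is zero.

What remains is an unconstrained sum over hubs in prescribed layers. Its summand is a circuit-free polynomial in inner products among the positions, $v_0$, and $v_T$. It has degree at most $4b$ in the positions and at most $b$ in $v_T$.

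By Lemma 13, we may replace each sum over a layer, one at a time, by $\nu$ times an expectation over an independent $\mathcal N(0,\sigma^2I_4)$ vector. By Wick's formula for Gaussian moments, the result is a circuit-free polynomial in
$$\langle v_0,v_0\rangle=1,\qquad\langle v_T,v_T\rangle=1,\qquad\langle v_0,v_T\rangle=3^{-T/2}t.$$
Its degree in the last quantity is at most $b$. This proves the second property.

Take $T=\Theta_b(N)$ small enough that $G\in\mathcal G_N$, and choose one circuit for each output. Lemma 5 gives at least $3^{T/4}$ graphs. ∎

### 3.4 Dichotomy Theorem

We first settle finite families, and then combine the two cases.

**Theorem 15.** Let $\mathcal F$ be a finite nonempty family of connected graphs whose largest member has $k$ vertices. Then $\deg(\mathcal F,N)$ and $\operatorname{sdeg}(\mathcal F,N)$ are $\Theta(N^k)$.

*Proof.* Lemma 3 gives $\deg(\mathcal F,N)\le|\mathcal F|N^k$.

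Choose $F^*\in\mathcal F$ with $k$ vertices. The functions $\hom(F,\cdot)$ for non-isomorphic $F$ are linearly independent (Lovász, 2012, Chapter 5). For connected $F$, they are also additive over disjoint unions. After clearing denominators and separating signs, we obtain graphs $Z^+,Z^-$ and an integer $L>0$ with
$$\hom(F,Z^+)-\hom(F,Z^-)=L\cdot1[F=F^*]\qquad(F\in\mathcal F).$$

Let $Z[r]$ be the blow-up that replaces every vertex of $Z$ by $r$ independent twins, so that $\hom(F,Z[r])=r^{|V(F)|}\hom(F,Z)$. Write an integer $0\le t<2^{ks}$ as $\sum_{j<s}t_j2^{kj}$ with $0\le t_j<2^k$. Let $G_t$ be the disjoint union, over $j<s$, of $t_j$ copies of $Z^+[2^j]$ and $2^k-1-t_j$ copies of $Z^-[2^j]$. Then $G_t$ has $O(2^s)$ vertices, and
$$\hom(F,G_t)=\hom(F,G_0)+Lt\cdot1[F=F^*].$$
Apply Lemma 4 with $b=1$ and $2^s=\Theta(N)$. ∎

In particular, the models GHC-Tree and GHC-Cycle of NT and Maehara need degrees $\Theta(N^6)$ and $\Theta(N^8)$ on graphs without features.

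**Theorem 16 (Dichotomy Theorem).** Let $\mathcal F$ be a nonempty minor-closed family of connected graphs that misses some star. If $\mathcal F$ is finite, its degree is polynomial in $N$. If $\mathcal F$ is infinite, then
$$2^{\Omega(N)}\le\operatorname{sdeg}(\mathcal F,N)\le\deg(\mathcal F,N)\le N^{O(N)}.$$
In the infinite case, both $\operatorname{sdeg}_\Delta(\mathcal F,N)$ and $\deg_\Delta(\mathcal F,N)$ are $2^{\Theta(N)}$ for every sufficiently large constant $\Delta$.

*Proof.* The finite case is Theorem 15, so let $\mathcal F$ be infinite. Its members have bounded maximum degree and unbounded order, so they contain arbitrarily long paths. Hence $\mathcal P\subseteq\mathcal F$. By Lemma 12, all members are $b$-branched for one constant $b$. Theorem 14 and Lemma 4 give the lower bounds.

For the upper bounds, let $G,H\in\mathcal G_N$, and suppose that $F\in\mathcal F$ has some $\ell_e\ge2N+3$ in (5). Apply the Cayley–Hamilton theorem to $A_G\oplus A_H$. On both graphs, $\hom(F,\cdot)$ becomes the same linear combination of the counts of patterns in which $\ell_e$ is smaller but still at least three. These patterns are connected simple minors of $F$, so they belong to $\mathcal F$.

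By induction, the members with all $\ell_e\le2N+2$ determine $\hom(\mathcal F,\cdot)$ on $\mathcal G_N$. There are $N^{O(1)}$ such members, each connected and with $O(N)$ vertices. Each has at most $N\Delta^{O(N)}$ homomorphisms into a graph in $\mathcal G_N$ of maximum degree at most $\Delta$. Lemma 3 gives $\deg_\Delta(\mathcal F,N)\le\Delta^{O(N)}$ for all $\Delta\ge2$. Taking $\Delta=N$ gives the unrestricted bound. ∎

### 3.5 Choosing $\mathcal F$ for Degree $N$

Call a family $\mathcal F$ of connected graphs *linkable* if it contains the single vertex and has the following property. Any $F_1,F_2\in\mathcal F$ have vertices $u_1,u_2$ such that these two steps always produce a member of $\mathcal F$:

1. Join disjoint copies of $F_1$ and $F_2$ by a path of any length $\ell\ge0$ from $u_1$ to $u_2$. Length zero identifies the two vertices.
2. Add any number of leaves at the vertices of this path.

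Trees, connected planar graphs, all connected graphs, and connected graphs of treewidth at most $k\ge1$ are linkable with any choice of $u_1,u_2$. Connected graphs of pathwidth at most $k\ge1$ are linkable too: take $u_1$ in the last bag of a path decomposition of $F_1$, and $u_2$ in the first bag for $F_2$. The case $k=1$ is the family of caterpillars.

**Theorem 17.** If $\mathcal F$ is linkable, or is the family of stars including the single vertex, then $\deg(\mathcal F,N)=\operatorname{sdeg}(\mathcal F,N)=N$. For the family of cycles, $\deg(\mathcal F,N)\le N$.

*Proof.* The lower bound is Lemma 4 applied to the edgeless graphs on $0,\dots,N$ vertices. For the upper bounds we use Lemma 3 with $d=N$.

For stars, let $g_j$ count the vertices of degree $j$. For cycles, let $g_\lambda$ be the multiplicity of $\lambda$, where $\lambda$ ranges over the nonzero eigenvalues of graphs in $\mathcal G_N$. In both cases the homomorphism numbers are power sums. Inverting a Vandermonde matrix shows that they span the same space as these functions.

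Now let $\mathcal F$ be linkable, and let $\mathcal C$ be the set of nonempty connected graphs in $\mathcal G_N$. Let $\mathcal A$ be the span of the functions $C\mapsto\hom(F,C)/|V(C)|$ on $\mathcal C$, for $F\in\mathcal F$. It contains the constants. We claim that it is closed under products.

Take $F_1,F_2\in\mathcal F$ and $C\in\mathcal C$. Let $f_i(v)$ count the homomorphisms $F_i\to C$ that send $u_i$ to $v$, and let $D_C$ be the diagonal matrix of degrees. Every expression
$$f_1^\top D_C^{j_0}A_CD_C^{j_1}\cdots A_CD_C^{j_\ell}f_2$$
is the homomorphism number of a pattern produced by the two steps above. Choose a polynomial $\pi$ with $\pi(0)=1$ that vanishes at all nonzero Laplacian eigenvalues of graphs in $\mathcal C$. Then $\pi(D_C-A_C)=J/|V(C)|$ for every $C\in\mathcal C$, and so
$$f_1^\top\pi(D_C-A_C)f_2=\frac{\hom(F_1,C)\hom(F_2,C)}{|V(C)|}.$$
The left side is a linear combination of homomorphism numbers from $\mathcal F$, with coefficients independent of $C$. Dividing by $|V(C)|$ proves the claim.

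Being a unital algebra of functions on a finite set, $\mathcal A$ is spanned by the indicators of the blocks of a partition $\mathcal C_1,\dots,\mathcal C_r$. Let $g_i(G)$ count the vertices of $G$ whose component belongs to $\mathcal C_i$. By additivity over components, the $g_i$ span the same space on $\mathcal G_N$ as the functions $\hom(F,\cdot)$, $F\in\mathcal F$. Their sum is $|V(G)|\le N$, so Lemma 3 applies. ∎

**Remark 18.** The graphs of Theorem 9 are connected, have equal order, and are separated by paths. For the family of caterpillars they therefore lie in different blocks $\mathcal C_i$. So their alternating labels, which need degree $N^{\Omega(N)}$ in path counts, are a *linear* function of caterpillar counts.

## 4 Conclusion

The degree in the bounded universality theorem depends strongly on the pattern family. The stated value $N$ is optimal for trees and for connected patterns of bounded width. For paths it must be replaced by $N^{\Theta(N)}$, and an exponential lower bound persists under any bounded amount of branching. Richer patterns can thus simplify the readout even on graphs that paths already separate.

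These are worst-case results, with labels chosen for the lower bound, and we have not optimized the constants. Two questions remain open. For a general infinite family in Theorem 16 and unrestricted inputs, our bounds differ by a factor $\log N$ in the exponent. We also have no full classification of the minor-closed families that contain every star.

## References

Chen, Y., Flum, J., Liu, M., and Xun, Z. On algorithms based on finitely many homomorphism counts. *MFCS*, 2022. arXiv:2111.13269.

Davidoff, G., Sarnak, P., and Valette, A. *Elementary Number Theory, Group Theory and Ramanujan Graphs*. Cambridge University Press, 2003.

Dell, H., Grohe, M., and Rattan, G. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.

Dvořák, Z. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 64, 2010.

Feynman, R. P. Quantum mechanical computers. *Foundations of Physics*, 16, 1986.

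Gärtner, T., Flach, P., and Wrobel, S. On graph kernels: Hardness results and efficient alternatives. *COLT*, 2003.

Geramita, A. V. and Seberry, J. *Orthogonal Designs: Quadratic Forms and Hadamard Matrices*. Marcel Dekker, 1979.

Godsil, C. D. and McKay, B. D. A new graph product and its spectrum. *Bulletin of the Australian Mathematical Society*, 18, 1978.

Grochow, J. A. and Urisman, J. Geometric complexity theory and graph isomorphism. arXiv:2606.26244, 2026.

Grohe, M., Rattan, G., and Seppelt, T. Homomorphism tensors and linear equations. *ICALP*, 2022.

Herbst, D. and Jegelka, S. Higher-order graphon neural networks: Approximation and cut distance. *ICLR*, 2025.

Janzing, D. and Wocjan, P. BQP-complete problems concerning mixing properties of classical random walks on sparse graphs. arXiv preprint, 2006.

Kleitman, D. J. and West, D. B. Spanning trees with many leaves. *SIAM Journal on Discrete Mathematics*, 4, 1991.

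Lichter, M. and Vinall-Smeeth, H. An almost-tight size lower bound for bounded treewidth homomorphism-distinguishability. arXiv:2611.03579, 2026.

Lovász, L. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.

NT, H. and Maehara, T. Graph homomorphism convolution. *ICML*, 2020. arXiv:2005.01214.

Schwenk, A. J. Almost all trees are cospectral. In *New Directions in the Theory of Graphs*. Academic Press, 1973.

Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.

Yao, S., Levin, E., and Díaz, M. Any-dimensional invariant universality. arXiv:2605.23156, 2026.
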